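# Band Shapes and Gap Closing in the Control-Energy Spectrum of Undirected Networks with Generic Inputs

Claude

*Autonomous unpublished manuscript*

**Simulations show that the energies needed to steer a network of $N$ nodes with $N_D$ inputs cluster into about $N/N_D$ bands separated by gaps. Here we determine this band structure for stable undirected networks whose limiting spectral density is bounded and fills one compact interval away from zero. The inputs are either random or placed on driver nodes that are asymptotically free from the network. As $N\to\infty$ and then $N/N_D\to\infty$, all but a vanishing fraction of the bands hold $(1+o(1))N_D$ levels and take an explicit shape that depends on only two parameters. The gaps, understood as windows of vanishing level density, undergo a phase transition. They survive in the lowest fraction $x_c$ of the spectrum and close above it, at a threshold given by complete elliptic integrals. The fraction $x_c$ tends to one under strong self-regulation and can be arbitrarily small near instability.**

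Consider the network dynamics
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,$$
where $A$ is symmetric and stable and $B$ has $N_D$ columns. The cost of control is encoded in the Gramian $G=\int_0^\infty e^{At}BB^Te^{At}dt$. The reciprocals $\mathcal E_i$ of its eigenvalues are the *eigen-energies*. Yan, Tsekenis, Barzel, Slotine, Liu and Barabási [1] discovered numerically that the histogram of $\ln\mathcal E_i$ has $\mathrm{int}[N/N_D]$ peaks. They attributed the peaks to gaps in the spectrum and used their roughly even spacing to infer how control energy scales with $N_D$. This raises three questions. Do the bands survive in large systems, what is their shape, and are they really separated?

Rigorous work has mainly addressed the overall decay of the Gramian's eigenvalues. It is bounded through the low rank of $BB^T$ [2,3], eigenvalue clustering [4] and Zolotarev numbers [5]. Beckermann and Gryson [6] related the Zolotarev problem for a given eigenvalue density to a constrained energy problem, of which the one used below is an instance. Such estimates describe $\ln\mathcal E_i$ on the scale $N/N_D$, whereas a band has width of order one. Expansions of individual eigenvalues are known for a fixed system and a short horizon [7]. To our knowledge, the band shape and the transition found here are new.

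## Networks and inputs

We assume that the eigenvalues $\lambda_i$ of $-A$ are positive. We also assume that their empirical distribution converges weakly (in probability, if $A$ is random) to a density $\rho$ on $[a,b]$, where $0<a<b$. The density is bounded and positive almost everywhere on $[a,b]$. We let $N/N_D\to L>1$ and allow two kinds of input.

**(R) Random inputs.** The $B_{ij}$ are independent of each other and of $A$. They have mean zero and variance $1/N$, and $N\max_{i,j}\mathbb E|B_{ij}|^3\to0$. For example, each input may be wired with random signs to a random set of nodes whose mean size diverges arbitrarily slowly. Nothing more is required of the network. Three-dimensional lattices and random regular graphs of fixed degree $d\ge3$, with the self-loops of [1], are covered.

**(D) Driver nodes.** The columns of $B$ are distinct coordinate vectors. The $\lambda_i$ stay in a compact subset of $(0,\infty)$, and $A$ and $BB^T$ are asymptotically free. This holds for $A=-\delta I+W$, where $\delta>2$, $W$ is a normalized Wigner matrix whose entries have finite moments of all orders, and the drivers are chosen independently of $W$ [8, Sec. 5.4].

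## The distance between bands

For a density $\sigma$ on $[a,b]$ put
$$g(\lambda,\lambda')=\ln\Big|\frac{\lambda+\lambda'}{\lambda-\lambda'}\Big|,\qquad U^\sigma(\lambda)=\int g(\lambda,\lambda')\sigma(\lambda')d\lambda',\qquad I(\sigma)=\int U^\sigma\sigma .$$
For $0<x<1$, let $\sigma_x$ minimize $I$ subject to $0\le\sigma\le\rho$ and $\int\sigma=x$. Let $\Omega_x=\{\sigma_x<\rho\}$, and define
$$\Delta(x)=\inf\{2I(\nu):\ \nu\text{ is a bounded probability density on }\Omega_x\}.$$
This nondecreasing function will be the distance between adjacent bands at the $x$-quantile of the spectrum.

Let $K,E$ be the complete elliptic integrals of modulus $\sqrt{1-a^2/b^2}$, and let $K',E'$ be those of modulus $a/b$. Set
$$\Delta_0=\frac{2\pi K'}{K},\qquad \Delta_c=\frac{2\pi E'}{K-E},\qquad T(x)=\Delta(x)-\Delta_0\ge0 .$$

## The shape of a band

Write $f(u)=1/(1+e^{-u})$ and $r_j=(j+\frac12)\Delta_0$, and define
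$$Z(u)=\sum_{j\in\mathbb Z}\big[f(u-r_j)-\mathbf 1_{j<0}\big],\qquad \Theta(r,\beta)=\sum_{j\in\mathbb Z}\frac1{2\cosh(r-r_j)-2\cos\beta}.$$
For $T>0$, let $\beta(r)\in(0,\pi)$ solve $T\,\Theta(r,\beta)\sin\beta=\beta$. Put $\beta(r)=0$ if there is no solution. The *band profile* $p_T$ is given parametrically by
$$y=r+T\,\mathrm{Re}\,Z\big(r+i\pi-i\beta(r)\big),\qquad p_T(y)=\frac{\beta(r)}{\pi T}.\tag{1}$$
For $T=0$ it is the measure $\sum_j\delta_{r_j}$.

**Theorem 1.** *Under the assumptions above, in either case (R) or (D), the measure $N_D^{-1}\sum_i\delta_{\ln\mathcal E_i}$ converges weakly in probability to a deterministic measure $\mathcal N_L$ of mass $L$. There are points $t_k=t_k(L)$ with the following property. For every $\epsilon>0$ and every continuous compactly supported $F$, as $L\to\infty$, all but $o(L)$ of the integers $0<k<L-1$ satisfy*
$$|\mathcal N_L(-\infty,t_k]-k|<\epsilon,\qquad |t_{k+1}-t_k-\Delta(k/L)|<\epsilon,$$
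$$\Big|\int F(y-t_k)\,\mathcal N_L(dy)-\int F(y)\,p_{T(k/L)}(y)\,dy\Big|<\epsilon .$$

The network therefore affects the shape of a band only through the numbers $\Delta_0$ and $T$.

## The closing of the gaps

Let $x_c=\sup\{x\in(0,1):\Delta(x)<\Delta_c\}$.

**Theorem 2.** *Under the same assumptions:*

*(a) The profile $p_T$ is even and has period $\Delta=\Delta_0+T$. Each period has unit mass and exactly one peak. The profile vanishes on an interval if and only if*
$$\Delta<\Delta_c=\frac{2\pi E'}{K-E}.\tag{2}$$
*The gap is centred at $0$ and has width $\int_{-\Delta_0/2}^{\Delta_0/2}(1-T\Theta(r,0))_+dr$. Near the threshold this width is of order $(\Delta_c-\Delta)^{3/2}$.*

*(b) Fix $0<x_1<x_2<1$. The following hold for all but $o(L)$ of the $k\in[x_1L,x_2L]$.*

- *If $x_2<x_c$, then $\mathcal N_L[t_k-\eta,t_k+\eta]=o(1)$ for some fixed $\eta>0$.*
- *If $x_1>x_c$, then for each fixed $\eta>0$, all windows of length $\eta$ centred in $[t_k,t_{k+1}]$ have mass bounded away from zero.*

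*(c) We have $0<x_c\le2b\|\rho\|_\infty\Delta_c$. If $U^\rho$ attains its maximum on $[a,b]$ at finitely many points, then $x_c<1$. This includes the semicircle and Kesten–McKay laws. If $A$ is replaced by $A-\delta I$, then $x_c\to1$ as $\delta\to\infty$.*

In this sense there are $(1+o(1))N/N_D$ bands, as [1] predicts, but only $(x_c+o(1))N/N_D$ gaps. Note that $\Delta_c\sim\pi^2/\ln(b/a)$ as $a/b\to0$. For the Wigner networks in (D) we thus have $x_c<1$ at every $\delta>2$, and $x_c\to0$ as $\delta\downarrow2$.

**Table 1: The typical band at quantile $x$**

| Position | Distance to the next band | Profile |
|---|---|---|
| $x\to0$ | $\Delta_0$ | a sharp line |
| $0<x<x_c$ | $\Delta(x)<\Delta_c$ | one peak, followed by a gap |
| $x_c<x<1$ | $\Delta(x)\ge\Delta_c$ | one peak, no gap |

## Implications for observation

Suppose the output $B^T\mathbf x$ is measured in unit white noise. The maximum-likelihood estimate of the initial state then has covariance $G^{-1}$ [1]. Both theorems therefore also describe the principal variances of the estimation error.

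## Conclusion and discussion

In the networks considered here, the bands seen in [1] persist at large size, while their separation is governed by (2). The proof shows why bands broaden. An effective single-input system has levels at the rigid spacing $\Delta_0$, and the excess spacing $T(x)$ spreads each level into a band.

The theorems concern the distribution of levels. They allow $o(N_D)$ levels inside a gap and $o(L)$ exceptional bands, so they do not locate the largest eigen-energy. They do not cover directed networks, the unbounded spectra of scale-free networks, or driver nodes that fail the freeness assumption.

## Supplementary Information

We treat case (R) and return to (D) at the end of Sec. V. Integrals in $\lambda$ are over $[a,b]$.

### I. A self-consistent equation

Let $w$ be a bounded weight, positive almost everywhere, and put $v=\sqrt w$. On $L^2[a,b]$, let $H$ have kernel $v(\lambda)v(\lambda')/(\lambda+\lambda')$ and let $\Lambda$ be multiplication by $\lambda$. Then $H$ is positive and injective, and
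$$\Lambda H+H\Lambda=vv^T.\tag{3}$$
Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its real orthonormal eigenfunctions by $\psi_j$.

With $C=(\Lambda-a)(\Lambda+a)^{-1}$, the operator $H-CHC$ has rank one. Hence, as in [2],
$$\mu_{j+1}\le\vartheta^2\mu_j,\qquad\vartheta=(b-a)/(b+a).\tag{4}$$
Put $\Pi=H(1+H)^{-1}$. By (4) there is a constant $C_0$, independent of $w$, such that
$$\mathrm{tr}(\Pi-\Pi^2)\le C_0,\qquad|\mathrm{tr}\,\Pi-\#\{j:\mu_j\ge1\}|\le C_0.\tag{5}$$

**Lemma 1.** *For each $L$ and each real $t$ there is a unique $w$, with $\ln(w/\rho)$ continuous, such that*
$$\Pi(\lambda,\lambda)+Le^{-t}w(\lambda)=L\rho(\lambda).\tag{6}$$
*Moreover, $N_D^{-1}\sum_if(t-\ln\mathcal E_i)\to n(t):=\mathrm{tr}\,\Pi$ in probability.*

*Proof.* Let $h_\lambda(\tau)=e^{-\lambda\tau}\in L^2(0,\infty)$ and $\hat H=\int w\,h_\lambda h_\lambda^Td\lambda$. Then (6) is equivalent to
$$\kappa(\lambda)=\langle h_\lambda,(1+\hat H)^{-1}h_\lambda\rangle,\qquad w=\frac{e^t\rho}{1+e^t\kappa/L}.\tag{7}$$
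Suppose that two solutions have $c=\max\kappa_1/\kappa_2>1$. Then $w_1\ge w_2/c$. Since $\hat H_2$ is bounded, $1+\hat H_1\ge(1+\hat H_2)/c'$ for some $c'<c$. This gives $\kappa_1\le c'\kappa_2$, a contradiction. Uniqueness follows.

Changing $o(N)$ eigenvalues of $A$ changes $G$ by a matrix of rank $o(N)$. We may therefore assume that all $\lambda_i$ lie in $[a/2,2b]$.

First let $B$ be Gaussian. We follow the Marchenko–Pastur method [9]. In the eigenbasis of $A$, the rows $b_i$ of $B$ are independent Gaussian vectors, and $e^tG$ is the Gram matrix of the vectors $y_i=e^{t/2}b_i\otimes h_{\lambda_i}$. Put $R=(1+\sum y_iy_i^T)^{-1}$, and define $R_i$ by omitting $y_i$. Then
$$1-R=\sum_i\frac{R_iy_iy_i^T}{1+y_i^TR_iy_i}.$$
Let $\bar R$ be the normalized partial trace of $R$ over $\mathbb R^{N_D}$, and put $\kappa_N(\lambda)=\langle h_\lambda,\bar Rh_\lambda\rangle$. Omitting $y_i$ changes $\bar R$ by $O(1/N)$ in trace norm. Given $R_i$, the scalar $y_i^TR_iy_i$ and the vector $(b_i^TR_ib_i)h_{\lambda_i}$ have variance $O(1/N)$. Taking partial traces gives, in trace norm and in probability,
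$$1-\bar R=\bar R\,\frac1N\sum_i\frac{e^th_{\lambda_i}h_{\lambda_i}^T}{1+e^t\kappa_N(\lambda_i)/L}+o(1).$$
The $\kappa_N$ are bounded and equicontinuous, and their limit points solve (7). This proves existence. It also proves convergence, because $\mathrm{tr}(1-\bar R)=N_D^{-1}\sum_if(t-\ln\mathcal E_i)$.

For general $B$, write $G=XX^*$, where $X=\sum B_{ij}X_{ij}$ is the input-to-state map. Each $X_{ij}X_{ij}^*$ is a single-input Gramian, so the argument for (4) bounds the trace norm of $X_{ij}$. The first three derivatives of $N^{-1}\mathrm{tr}(1+e^tXX^*)^{-1}$ in any $B_{ij}$ are therefore $O(1/N)$, uniformly in $B$. By the Efron–Stein inequality its variance is $O(1/N)$. Lindeberg's replacement of the entries by Gaussians changes its mean by $O(N\max\mathbb E|B_{ij}|^3)=o(1)$. ∎

**Lemma 2.** *The function $\varphi=\partial_t\ln w$ satisfies $0\le\varphi\le1$, and*
$$n'(t)=V(\varphi)+Le^{-t}\int w(1-\varphi)^2\le C_0,\qquad V(\varphi):=\mathrm{tr}(\varphi^2\Pi-\varphi\Pi\varphi\Pi).\tag{8}$$

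*Proof.* Divide (6) by $L\rho$ and linearize in $\ln(w/\rho)\in C[a,b]$. The result is $1-S$, where $S$ has the nonnegative kernel $\Pi(\lambda,\lambda')^2/(L\rho(\lambda))$. Since $\Pi^2\le\Pi$, we have $S1\le1-e^{-t}w/\rho$, so $\|S\|<1$.

The implicit function theorem gives $(1-S)\varphi=e^{-t}w/\rho\le(1-S)1$. Hence $0\le\varphi\le1$. Multiplying the same equation by $L\rho\varphi$ and integrating gives $V(\varphi)=Le^{-t}\int w\varphi(1-\varphi)$. Integrating (6) and differentiating gives $n'=Le^{-t}\int w(1-\varphi)$. These two formulas yield the identity in (8). Finally, $n'=\mathrm{tr}\,\varphi(\Pi-\Pi^2)\le C_0$. ∎

### II. The spectrum on a coarse scale

The function
$$\chi(z)=\exp\Big(\frac{\pi b}K\int_z^a\frac{d\lambda}{\sqrt{(a^2-\lambda^2)(b^2-\lambda^2)}}\Big)$$
maps $\{\mathrm{Re}\,z>0\}\setminus[a,b]$ conformally onto the annulus $1<|\chi|<e^{\Delta_0/2}$. On the two banks of the slit, $\chi=e^{\pm i\theta(\lambda)}$. Here $\theta$ increases from $0$ to $\pi$, with $d\theta\propto d\lambda/\sqrt{(\lambda^2-a^2)(b^2-\lambda^2)}$. For a function $h$ on $[a,b]$ write $\hat h_\ell=\pi^{-1}\int h\cos\ell\theta\,d\theta$.

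The kernel $g$ is the Green function of the half-plane. The potential of $\cos\ell\theta\,d\theta/\pi$ therefore vanishes on the outer circle and has radial derivative $-\cos\ell\theta$ on the inner one. On the slit it equals $\ell^{-1}\tanh(\ell\Delta_0/2)\cos\ell\theta$, or $\Delta_0/2$ when $\ell=0$. Thus
$$2I(\nu)=\Delta_0\nu_0^2+\sum_{\ell\ge1}\frac4\ell\tanh\frac{\ell\Delta_0}2\,\nu_\ell^2,\qquad\nu_\ell=\int\nu\cos\ell\theta\,d\lambda .\tag{9}$$
So $I$ is strictly convex and $\Delta\ge\Delta_0$. Also, $I$ is weakly continuous on the weakly compact set $\{0\le\sigma\le\rho\}\subset L^2$. Hence $\sigma_x$ exists and is unique, and $J(x):=I(\sigma_x)$ is convex.

**Lemma 3.** *The function $n$ is an increasing bijection from $\mathbb R$ onto $(0,L)$. Denote its inverse by $t(\cdot)$. As $L\to\infty$:*

*(i) If $n(t)/L\to x\in(0,1)$, then $\sigma^L:=\rho-e^{-t}w$ converges weakly to $\sigma_x$.*

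*(ii) $t(Lx)/L\to J'(x)$ wherever $J$ is differentiable.*

*Moreover, $\Delta$ is nondecreasing, and $J''\ge\Delta$ as distributions.*

*Proof.* Consider the determinantal point process with kernel $\Pi$ [8, Sec. 4.2]. Its intensity is $L\sigma^L$. By Cauchy's determinant formula, its configuration density is proportional to
$$\prod_i\frac{w(\lambda_i)}{2\lambda_i}\,\exp\Big(-\sum_{i\ne j}g(\lambda_i,\lambda_j)\Big).$$
The double sum has mean $L^2I(\sigma^L)-\iint g\,\Pi(\lambda,\lambda')^2$. The last integral is $O(L\ln L)$, because $\iint\Pi(\lambda,\lambda')^2\le L$ and $|\Pi(\lambda,\lambda')|\le L\|\rho\|_\infty$.

Take $0\le\sigma\le\rho$ and add two nonnegative relative entropies. The first is that of the Poisson process of intensity $L\sigma$ with respect to this process. The second is that of this process with respect to the Poisson process of intensity $L\sigma^L$. The normalizing constant cancels, leaving
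$$L\int(\sigma-\sigma^L)\ln w\le L^2\big(I(\sigma)-I(\sigma^L)\big)+O(L\ln 2L).$$
Now $\ln w=t+\ln(\rho-\sigma^L)$. Writing $\sigma-\sigma^L=(\rho-\sigma^L)-(\rho-\sigma)$ shows that $(\sigma-\sigma^L)\ln(\rho-\sigma^L)$ is bounded below. Hence, uniformly in $t$ and $\sigma$,
$$\frac tL\int(\sigma-\sigma^L)\le I(\sigma)-I(\sigma^L)+O(L^{-1}\ln 2L).\tag{10}$$

Taking $\sigma=0$ and $\sigma=\rho$ gives $n(-\infty)=0$ and $n(\infty)=L$. Lemma 1 gives convergence of the Stieltjes transform of $G$ on the negative axis. So $\mathcal N_L$ exists, has mass $L$, and satisfies $n=f*\mathcal N_L$. In particular $n'>0$.

Taking $\sigma=\sigma_{n(t)/L}$ in (10) proves (i). Taking $\sigma=\sigma_{x\pm h}$ then proves (ii).

Since $\varphi\le1$, the density $\sigma^L$ is nondecreasing in $t$. Therefore $\sigma_x$ is nondecreasing in $x$, the sets $\Omega_x$ shrink, and $\Delta$ is nondecreasing. The probability density $\nu=(\sigma_{x+h}-\sigma_{x-h})/2h$ is carried by $\Omega_{x-h}$. By the parallelogram law,
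$$J(x+h)+J(x-h)-2J(x)\ge2h^2I(\nu)\ge h^2\Delta(x-h).$$
Letting $h\to0$ gives $J''\ge\Delta$. ∎

### III. A lemma of Rakhmanov type

In Secs. III and IV we let $L\to\infty$ with $n(t)/L\to x\in(0,1)$, and we pass to subsequences freely. We have no uniform regularity estimate on $w$, so we extract the local structure from (6) itself. The argument is modelled on Rakhmanov's theorem for orthogonal polynomials [10] and on the use of reflectionless limits in [11].

We use Young measures [12]. An $L^1$-bounded sequence of functions has a subsequence with a local limiting distribution at almost every $\lambda$. We denote the expectation under that distribution by $\langle\cdot\rangle$. Fatou's inequality holds for nonnegative lower semicontinuous integrands.

Call a sequence $c=c_L>0$ *admissible* if replacing $w$ by $cw$ changes $\mathrm{tr}\,\Pi$ by $o(L)$. Make this replacement throughout the present section, and put $\varepsilon=e^{-t}/c$. The change in $\Pi$ is semidefinite, so (6) gives
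$$\rho_L:=\Pi(\lambda,\lambda)/L+\varepsilon w\to\rho\ \text{ in }L^1,\qquad\varepsilon\int w\le1 .$$
Also $\varepsilon\to0$, because $\mathrm{tr}\,\Pi\le\mathrm{tr}\,H\le1/(2a\varepsilon)$.

For a real $\gamma$ to be chosen, define
$$q=(1+H)^{-1}v,\qquad p=(1+H)^{-1}(\Lambda+\gamma)v,\qquad\mathbf U=\sqrt{\frac\pi{2\lambda}}\,(p,q)^T,$$
$$\mathcal G(z)=1-\int\frac{2\lambda q^2}{\lambda^2-z^2}d\lambda .$$
By (3) and (5),
$$\|q\|^2=2\,\mathrm{tr}\,\Lambda(\Pi-\Pi^2)\le2bC_0.\tag{11}$$

**Lemma 4.** *For a suitable $\gamma$, the vector $\mathbf U$ is bounded in $L^2$. Along a subsequence:*

*(i) The limit of $\mathcal G$ has nonzero, purely imaginary boundary values almost everywhere on $[a,b]$.*

*(ii) For almost every $\lambda$, the matrix $\langle\mathbf U\mathbf U^T\rangle$ is nonsingular and the Young measure gives no mass to $\mathbf U=0$.*

*(iii) If the weak limit of $q^2d\lambda$ is absolutely continuous, then $q^2$ is uniformly integrable.*

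*Proof. Step 1: identities.* Put
$$Q(z)=1-\int\frac{vq}{z+\lambda}d\lambda,\qquad P(z)=z+\gamma-\int\frac{vp}{z+\lambda}d\lambda,$$
so that $q=vQ$ and $p=vP$. From (3), $[\Lambda^2,\Pi]=pq^T-qp^T$. Also $\Pi=H-H(1+H)^{-1}H$. Comparing kernels and continuing analytically gives
$$\kappa(z,z'):=\frac1{z+z'}-v^T(\Lambda+z)^{-1}(1+H)^{-1}(\Lambda+z')^{-1}v=\frac{P(z)Q(z')-Q(z)P(z')}{z^2-z'^2},\tag{12}$$
where $\Pi(\lambda,\lambda')=v(\lambda)v(\lambda')\kappa(\lambda,\lambda')$. We also have
$$P(z)Q(-z)-Q(z)P(-z)=2z,\qquad Q(z)Q(-z)=\mathcal G(z).\tag{13}$$
The first identity is the residue of (12) at $z'=-z$. The second follows from partial fractions and $Hq=v-q$.

In the open first quadrant define $m_-(z)=P(z)/Q(z)$ and $m_+(z)=P(-z)/Q(-z)$. For $\mathrm{Re}\,z>0$ we have $\kappa(z,\bar z)=h_z^*(1+\hat H)^{-1}h_z>0$. For $\mathrm{Re}\,z<0$ the definition gives $\kappa(z,\bar z)<0$. Hence
$$\mathrm{Im}\,m_->0>\mathrm{Im}\,m_+,\qquad m_--m_+=2z/\mathcal G .$$

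*Step 2: limits.* By (11) we may assume that $\mathcal G$ converges. In the quadrant its limit either equals $1$ or has negative imaginary part, so it has no zeros. Choose $\gamma$ so that $\mathrm{Re}\,m_-(1+i)=0$. Then $m_\pm(1+i)$ are bounded, and we may assume that $m_\pm$ converge locally uniformly. By the Herglotz representation in the variable $z^2$, the functions $m_\pm$ and $\mathcal G^{\pm1}$ are $O(1/\mathrm{Im}\,z)$ near $[a,b]$, uniformly in $L$.

For real $\xi$, the function
$$-\frac{(P-\xi Q)(z)\,(P-\xi Q)(-z)}{2z}=\Big(\frac1{m_--\xi}-\frac1{m_+-\xi}\Big)^{-1}$$
has positive imaginary part. On the slit this imaginary part equals $(U_1-\xi U_2)^2$. It follows that $\mathbf U\mathbf U^Td\lambda$ is bounded and converges weakly.

Let $M$ be the density of the absolutely continuous part of the limit. In terms of the boundary values of the limiting $m_\pm$, with $y_\pm=|\mathrm{Im}\,m_\pm|$,
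$$(1,-\xi)M(1,-\xi)^T=\frac{y_-|m_+-\xi|^2+y_+|m_--\xi|^2}{|m_--m_+|^2}.$$
Consequently
$$\det M=\frac{y_-y_+}{|m_--m_+|^2}\le\frac14,\quad\text{with equality only if }m_+=\overline{m_-}.\tag{14}$$
Fatou's inequality gives $\langle\mathbf U\mathbf U^T\rangle\le M$.

*Step 3: the reverse inequality.* Fix $\omega$ with $\mathrm{Im}\,\omega>0$, and put $\mathcal A_\omega=|U_1-\omega U_2|^2/\mathrm{Im}\,\omega$. At finite $L$ consider
$$\Phi(z)=\frac{(P-\bar\omega Q)(-z)}{(P-\bar\omega Q)(z)}\Big(\frac{\kappa(z,z)}L+\varepsilon\Big)=\frac{m_+-\bar\omega}{m_--\bar\omega}\Big(\frac{\mathcal G\,m_-'}{2zL}+\frac{\varepsilon Q(-z)^2}{\mathcal G}\Big).$$
It is analytic in the quadrant. The Plemelj formula and (13) give
$$\mathrm{Im}\,\Phi(\lambda+i0)=\pi\rho_L\,(1/\mathcal A_\omega-1).$$

The functions $\sqrt\varepsilon\,Q(-z)$ are $O(1+1/\mathrm{dist}(z,[a,b]))$, by (11) and $\varepsilon\int w\le1$. On the imaginary axis $|Q|^2=\mathcal G\le1$, so they tend to zero there. By Vitali's theorem they tend to zero everywhere off $[a,b]$.

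Thus $\Phi\to0$ locally uniformly, and $\Phi=O((\mathrm{Im}\,z)^{-4})$ near the slit. Repeated integration in $z$ then shows that its boundary values tend to zero as distributions. Hence $\rho_L/\mathcal A_\omega\to\rho$ as distributions on $(a,b)$.

Fatou's inequality now gives $\langle1/\mathcal A_\omega\rangle\le1$ almost everywhere. In particular the Young measure gives no mass to $\mathbf U=0$. Jensen's inequality gives $\langle\mathcal A_\omega\rangle\ge1$. The $\mathcal A_\omega$ range over all positive quadratic forms of determinant one. Minimizing over a countable dense set of $\omega$ therefore yields $\det\langle\mathbf U\mathbf U^T\rangle\ge\frac14$.

Together with Step 2, this forces $\langle\mathbf U\mathbf U^T\rangle=M$ and $m_+=\overline{m_-}$. Claims (i) and (ii) follow. Under the hypothesis of (iii) we get $\int q^2\to\int\langle q^2\rangle$. Since also $\int\min(q^2,s)\to\int\langle\min(q^2,s)\rangle$ for every $s$, the sequence $q^2$ is uniformly integrable. ∎

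### IV. The local structure

Return to the weight $w$ of (6). Let $k=\lfloor n(t)\rfloor$, and relabel $\mu_{k+1+j},\psi_{k+1+j}$ as $\mu_j,\psi_j$.

**Lemma 5.** *Along a subsequence there is a real $u$ with $n(t)-k\to Z(u)$ such that, for all fixed $i,j\in\mathbb Z$,*
$$\mu_j\to e^{u-r_j},\qquad\psi_i\psi_j\,d\lambda\to\pm\cos((i-j)\theta)\,d\theta/\pi .$$
*The products $\psi_i\psi_j$ are uniformly integrable, and their convergence is weak in $L^1$.*

*Proof. Step 1: diagonal terms.* By (5), both $c=(\mu_j\mu_{j+1})^{-1/2}$ and $c=1/\mu_j$ are admissible.

Suppose that $\mu_{j+1}/\mu_j\to0$. With the first choice of $c$, (4) and (11) give $q\to0$. Then $\mathcal G\to1$, contrary to Lemma 4(i). With (4) and (5), this lets us assume that the $\mu_j$ have distinct, finite, positive limits. We may also assume that all the measures $\psi_i\psi_jd\lambda$ converge weakly.

Define
$$Y_{ij}(z)=\int\psi_i\psi_j\Big(\frac1{\lambda-z}+\frac{\mu_j/\mu_i}{\lambda+z}\Big)d\lambda .$$
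With $c=1/\mu_j$, equation (3) gives $q=\pm\Lambda\psi_j/\sqrt{2\Lambda_{jj}}$, where $\Lambda_{ij}=\int\lambda\psi_i\psi_j$. Hence $\mathcal G=-z^2Y_{jj}/(2\Lambda_{jj})$.

By Lemma 4(i), the limit of $Y_{jj}$ is a Herglotz function of $z^2$ whose boundary argument is $0$ below $a^2$, $\pi/2$ on $(a^2,b^2)$, and $\pi$ above $b^2$. The boundary argument determines such a function up to a positive factor. So the limit is
$$Y(z)=\mathrm{const}\big/\sqrt{(a^2-z^2)(b^2-z^2)} .$$
The normalization $\int\psi_j^2=1$ fixes the constant, and $\psi_j^2d\lambda\to d\theta/\pi$. Lemma 4(iii) gives uniform integrability.

*Step 2: off-diagonal terms.* By (3),
$$\mu_iY_{ij}(z)=\psi_i^T(\Lambda+z)^{-1}v\cdot v^T(\Lambda-z)^{-1}\psi_j ,$$
so the matrix $(Y_{ij})$ has rank one. The functions $\zeta_{ij}=\lim Y_{ij}/Y$ therefore satisfy $\zeta_{ij}\zeta_{jl}=\zeta_{il}$ and $\zeta_{jj}=1$. They are analytic off $\pm[a,b]$. By orthogonality they are also analytic at infinity.

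Fix $i\ne j$ and put $\alpha=\lim\mu_j/\mu_i\ne1$. Since $\zeta_{ji}(z)=\zeta_{ij}(-z)/\alpha$, we have $|\zeta_{ij}|^2=\alpha$ on the imaginary axis. Furthermore,
$$\zeta_{ij}-\frac1{\zeta_{ij}}=\frac{\alpha-1/\alpha}{Y(z)}\lim\int\frac{\psi_i\psi_j}{\lambda+z}d\lambda .$$
The right side is bounded near the slit and purely imaginary on it. So $\zeta_{ij}^{\pm1}$ are bounded in the right half-plane. Almost every boundary value of $\zeta_{ij}$ on the slit is either unimodular or purely imaginary.

Take a third index $l$, so that $\zeta_{ij}\zeta_{jl}\zeta_{li}=1$. Where one factor is not unimodular, a second is not either. Both are then imaginary, so the third is real and must equal $\pm1$. If this happened on a set of positive measure, one factor would be identically $\pm1$. That contradicts its modulus on the imaginary axis.

Hence $|\zeta_{ij}|=1$ almost everywhere on the slit. The bounded harmonic function $\ln|\zeta_{ij}|$ must then equal $(\ln\alpha/\Delta_0)\ln|\chi|$. Since $\zeta_{ij}$ is single-valued and real on $(0,a)$,
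$$\alpha=e^{-\ell\Delta_0},\qquad\zeta_{ij}=\pm\chi^{-\ell}$$
for an integer $\ell=\ell(i,j)$. Taking the imaginary part of $Y\zeta_{ij}$ on the slit gives $\psi_i\psi_jd\lambda\to\pm\cos\ell\theta\,d\theta/\pi$.

*Step 3: no level is skipped.* By (3) and (4),
$$|\Lambda_{ij}|\le\frac{2b\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j}\le2b\,\vartheta^{|i-j|}.$$
We may thus pass to the limit in $\sum_j\Lambda_{ij}^2=\int\lambda^2\psi_i^2$. With $\ell(i,i)=0$, this gives
$$\sum_j\hat\lambda_{\ell(i,j)}^2=\sum_{\ell\in\mathbb Z}\hat\lambda_\ell^2 .$$
The map $j\mapsto\ell(i,j)$ is strictly increasing. Also $\hat\lambda_1\ne0$, because $\lambda$ is strictly monotone in $\theta$. Hence the value $1$ is attained, and $\ell(i,i+1)=1$. This proves $\mu_j\to e^{u-r_j}$ for some $u$. Finally, (4) and dominated convergence give $\mathrm{tr}\,\Pi-k\to Z(u)$. ∎

The function $Z$ is odd and increasing, and $Z(u+\Delta_0)=Z(u)+1$. So $(Z^{-1})'$ has period $1$ and mean $\Delta_0$.

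**Lemma 6.** *If $y=y_L$ and $y/L\to x\in(0,1)$, then*
$$t'(y)\le(Z^{-1})'(y)+T(x)+o(1).\tag{15}$$

*Proof.* Put $t=t(y)$. It suffices to prove (15) along a further subsequence of any given subsequence. We first show that $\varphi$ converges in measure.

Apply Lemma 4 with $c=1$, and take the joint Young measure of $(\mathbf U,\varphi)$. By (8) and (12),
$$C_0\ge\frac12\iint(\varphi(\lambda)-\varphi(\lambda'))^2\,\Pi(\lambda,\lambda')^2\ge\mathrm{const}\iint\frac{(\varphi(\lambda)-\varphi(\lambda'))^2\det(\mathbf U(\lambda),\mathbf U(\lambda'))^2}{(\lambda-\lambda')^2}.$$
Truncate the last numerator at $1$. Let $D(\lambda,\lambda')$ be its mean under the product of the Young measures at $\lambda$ and $\lambda'$. Fatou's inequality gives $\iint D/(\lambda-\lambda')^2<\infty$. Lebesgue differentiation of the Young measure then gives $D(\lambda,\lambda)=0$ almost everywhere.

Thus any two points of its support with non-parallel $\mathbf U$ have the same value of $\varphi$. By Lemma 4(ii), $\varphi$ is almost surely constant under the Young measure. Hence $\varphi$ converges in measure to a function $\phi$.

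By (8), $\int(\rho-\sigma^L)(1-\varphi)^2\le C_0/L$. Lemma 3(i) therefore gives $\phi=1$ almost everywhere on $\Omega_x$.

Put $\pi_j=\mu_j/(1+\mu_j)$. Then
$$V(\varphi)=\sum_{i,j}\Big(\int\varphi\psi_i\psi_j\Big)^2\pi_i(1-\pi_j).$$
For the limiting eigenvalues, $\sum_i\pi_i(1-\pi_i)=Z'(u)$. For $\ell\ne0$,
$$\sum_i\pi_i(1-\pi_{i+\ell})=\sum_i\frac{\pi_i-\pi_{i+\ell}}{1-e^{-\ell\Delta_0}}=\frac\ell{1-e^{-\ell\Delta_0}}.$$
Lemma 5 and Fatou's lemma now yield
$$\liminf n'(t)\ge V_\infty:=Z'(u)\hat\phi_0^2+\sum_{\ell\ge1}\ell\coth\frac{\ell\Delta_0}2\,\hat\phi_\ell^2 .$$
Let $\nu$ be a bounded probability density on $\Omega_x$. Then $1=\int\phi\nu=\hat\phi_0+2\sum_{\ell\ge1}\hat\phi_\ell\nu_\ell$. By the Cauchy–Schwarz inequality and (9),
$$1\le V_\infty\big(1/Z'(u)+2I(\nu)-\Delta_0\big).$$
Taking the infimum over $\nu$ proves (15). ∎

### V. Proof of Theorem 1

*Step 1: inequality (15) is almost always an equality.* Put
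$$d_L(y)=T(y/L)+(Z^{-1})'(y)-t'(y).$$
By Lemma 6, $\liminf d_L(Lx)\ge0$ for each $x$. The same lemma shows that $d_L(Lx)$ is uniformly bounded on compact subsets of $(0,1)$. At points of differentiability $x_1<x_2$ of $J$, Lemma 3 gives
$$\int_{x_1}^{x_2}d_L(Lx)\,dx\to\int_{x_1}^{x_2}\Delta\,dx-J'(x_2)+J'(x_1)\le0 .$$
Hence $d_L(L\,\cdot)\to0$ in $L^1_{\rm loc}(0,1)$, and $J''=\Delta$.

Set $t_k=t(k)$. Since $T$ is monotone, after discarding $o(L)$ values of $k$ we have
$$t(k+y)-t_k=Z^{-1}(y)+T(k/L)\,y+o(1),\tag{16}$$
locally uniformly in $y$. Taking $y=1$ gives the asserted spacing.

Let $\Psi(u)=u+TZ(u)$ and $n_T=Z\circ\Psi^{-1}$. Then (16) says that
$$n(t_k+\cdot)-k-n_{T(k/L)}\to0$$
locally uniformly.

*Step 2: $n_T'=f'*p_T$.* This is immediate for $T=0$. For $T>0$ we adapt Biane's parametrization of free convolution with a semicircle [13]. We have
$$\mathrm{Im}\,Z(r+i\pi-i\beta)=\Theta(r,\beta)\sin\beta .$$
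The function $\Theta(r,\beta)\sin\beta/\beta$ decreases strictly to zero on $0<\beta<\pi$. So $\beta(r)$ is well defined and continuous.

It follows that $\Psi$ maps the region $0<\mathrm{Im}\,u<\pi-\beta(\mathrm{Re}\,u)$ into the strip $0<\mathrm{Im}\,t<\pi$, sending lower boundary to lower boundary and upper to upper. Modulo the periods $\Delta_0$ and $\Delta_0+T$, it is a proper map between annuli. It is bijective on the real boundary, so it has degree one. It is therefore conformal and a homeomorphism of the closures. In particular, $y$ increases strictly with $r$ in (1).

Thus $n_T(t)=(t-\Psi^{-1}(t))/T$ is analytic in the strip. Its imaginary part is bounded, vanishes on $\mathbb R$, and equals $\beta(r)/T=\pi p_T(y)$ at $y+i\pi$. The function $\int(f(t-y)-f(-y))p_T(y)dy$ has the same properties. The two functions therefore differ by a constant, which proves the claim.

*Step 3: convergence of the measures.* Since $f'*\mathcal N_L=n'\le C_0$, the measures $\mathcal N_L$ have uniformly bounded mass on unit intervals. A measure with this property is determined by its convolution with $f'$, because the Fourier transform of $f'$ has no zeros.

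Consider retained indices $k$ with $k/L$ in a compact subset of $(0,1)$ and $T(k/L)\to T$. By Steps 1 and 2, every vague limit of $\mathcal N_L(t_k+\cdot)$ equals $p_T$. The same argument shows that $p_T$ is vaguely continuous in $T$. This proves the last estimate of the theorem.

For the first estimate, note that
$$\mathcal N_L(-\infty,t_k]-k=\int\big(\mathbf 1_{y\le0}-f(-y)\big)\,\mathcal N_L(t_k+dy).$$
The integrand is odd away from zero and decays exponentially. The limit $p_T$ is even and has no atom at zero. So the integral tends to zero.

*Step 4: driver nodes.* In case (D), $G$ is uniformly approximated in norm by polynomials in $A$ and $BB^T$. By freeness, its limiting spectral distribution exists and depends only on $\rho$ and $L$. We may therefore replace $B$ by a Haar-distributed orthonormal frame $O$, since $OO^T$ is also asymptotically free from $A$ [14].

A Gaussian input matrix can be written as $O(B^TB)^{1/2}$. Its singular values lie in $[1-L^{-1/2}-o(1),\,1+L^{-1/2}+o(1)]$ with probability tending to one. Since $G$ is monotone in $BB^T$, the ordered log-energies in the two models differ by $O(L^{-1/2})$. The conclusions carry over with the same $t_k$. ∎

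### VI. Proof of Theorem 2

*(a)* The case $T=0$ is immediate, so let $T>0$. Evenness and periodicity follow from (1). The mass per period is one because $n_T(t+\Delta)=n_T(t)+1$.

For $0<\beta<\pi$, the function $\Theta(\cdot,\beta)$ is even and elliptic of order two, with periods $\Delta_0$ and $2\pi i$. Its only critical points are therefore the half-periods, so it is strictly monotone on $[0,\Delta_0/2]$. It is increasing for small $\beta$, and hence for all $\beta$ by continuity. Thus $\beta(r)$ increases on this interval, strictly where it is positive. This gives exactly one peak per period.

We have $\beta(r)=0$ precisely when $T\Theta(r,0)\le1$, and there $dy/dr=1-T\Theta(r,0)$. Between its poles, $\Theta(r,0)$ is even with positive second derivative. This gives the formula for the width, the exponent $3/2$, and the gap criterion $T\Theta(0,0)<1$.

The Fourier series of $\mathrm{sn}^2$ [15, Eq. 22.11.13], with nome $e^{-\Delta_0/2}$, gives
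$$\Theta(0,0)=\sum_{\ell\ge1}\frac{\ell}{\sinh(\ell\Delta_0/2)}=\frac{K(K-E)}{\pi^2}.$$
Legendre's relation $EK'+E'K-KK'=\pi/2$ then yields $\Delta_0+1/\Theta(0,0)=\Delta_c$.

*(b)* The gap width decreases with $T$, so the first claim follows from Theorem 1. For $\Delta\ge\Delta_c$, the profile gives positive mass to every interval. The second claim follows from Theorem 1, vague continuity in $T$, and compactness of $[T(x_1),T(x_2)]$.

*(c)* As $x\downarrow0$, the sets $\Omega_x$ increase to a set of full measure. Restrict $d\theta/\pi$ to $\Omega_x\cap[a+x,b-x]$ and normalize it. Since $g\ge0$, equation (9) shows that $\Delta(x)\to\Delta_0<\Delta_c$. Hence $x_c>0$.

Since $J''=\Delta$ and $J(x)\le x^2I(\rho)$, we have $J(x)\le x^2\Delta(x)/2$. Put $h=x/(2\|\rho\|_\infty)$. At least half the mass of $\sigma_x$ lies in $[h,b]$, where $g\ge2h/b$. Thus $J(x)\ge x^3/(4b\|\rho\|_\infty)$. It follows that $\Delta(x)\ge x/(2b\|\rho\|_\infty)$, which is the upper bound on $x_c$.

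By minimality, almost everywhere on $\Omega_x$ the potential $U^{\sigma_x}$ is at least its essential supremum over $\{\sigma_x>0\}$. Otherwise moving mass would lower $I$. As $x\to1$, we have $\sigma_x\to\rho$ in $L^1$ and $U^{\sigma_x}\to U^\rho$ uniformly. Hence, up to a null set, $\Omega_x$ lies in shrinking neighbourhoods of the maximum points of $U^\rho$. If these points are finite in number, then $\Delta(x)\to\infty$ and $x_c<1$.

For the centred semicircle and Kesten–McKay laws, the transforms $\mathrm{p.v.}\!\int\rho(\lambda')d\lambda'/(\lambda-\lambda')$ are $\lambda/2$ and $(d-2)\lambda/(2(d^2-\lambda^2))$. Both increase on the support. Since $\ln(\lambda+\lambda')$ is strictly concave in $\lambda$, the potential $U^\rho$ of either shifted law is strictly concave on $[a,b]$ and has a single maximum.

Finally, after a shift by $\delta$ we have $g=\ln2\delta-\ln|\lambda-\lambda'|+O(1/\delta)$. The trial density $(\rho-\sigma_x)/(1-x)$ gives $\Delta(x)\le2\ln2\delta+O_x(1)$. On the other hand, $\Delta_0=2I(d\theta/\pi)\ge2\ln2\delta-O(1)$. So $T(x)$ stays bounded for each $x<1$, while the threshold $1/\Theta(0,0)$ diverges. Hence $x_c\to1$. ∎

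## References

1. G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu and A.-L. Barabási, Spectrum of controlling and observing complex networks. *Nature Phys.* **11**, 779–786 (2015).
2. T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* **40** (2000).
3. F. Pasqualetti, S. Zampieri and F. Bullo, Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.* **1** (2014).
4. A. Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity. *Systems Control Lett.* **96** (2016).
5. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38** (2017).
6. B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constr. Approx.* **32** (2010).
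7. E. Trélat and E. Zuazua, Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077 (2026).
8. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge Univ. Press, 2010).
9. V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sb.* **1** (1967).
10. A. Máté, P. Nevai and V. Totik, Asymptotics for the ratio of leading coefficients of orthonormal polynomials on the unit circle. *Constr. Approx.* **1** (1985).
11. C. Remling, The absolutely continuous spectrum of Jacobi matrices. *Ann. of Math.* **174** (2011).
12. J. M. Ball, A version of the fundamental theorem for Young measures. *Lecture Notes in Phys.* **344** (Springer, 1989).
13. P. Biane, On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46** (1997).
14. B. Collins and P. Śniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* **264** (2006).
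15. *NIST Digital Library of Mathematical Functions*, Chapters 19 and 22.
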